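\documentclass{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\WW}{\mathcal W}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Uniqueness in multiphase Stefan problems]{Sharp H\"older regularity of the conductivity for uniqueness in multiphase Stefan problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Multiphase Stefan problem, uniqueness, nonuniqueness, time-dependent coefficients, duality method, optimal control, finite differences}
\subjclass[2020]{35R35, 35K65, 35A02, 49J20, 65M12}

\begin{abstract}
We study energy solutions of the multiphase Stefan problem $\partial_t\beta(v)\ni\dv(a\nabla v+bv)-cv+f$ with prescribed boundary flux, where the scalar conductivity $a(x,t)$ is only measurable in time. We prove uniqueness and $L_1$ stability when $a$ is uniformly H\"older continuous in $x$ with exponent $1/2$, and, in one space dimension, with exponent $1/3$. If some transition temperature is nonzero, neither exponent can be lowered. In dimensions $N\ge2$ the counterexamples have H\"older continuous coefficients, a bounded source and Lipschitz temperatures. In dimension one they have a square integrable drift and an integrable source, and both can be taken bounded if $a$ is only required to be measurable. As an application, the finite difference approximation of a one-dimensional boundary control problem of Abdulla and Cosgrove, with bounded $b,c,f$, converges under the $1/3$ condition and can fail to converge for measurable $a$.
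\end{abstract}

\maketitle

\section{Introduction}

\subsection{Multiphase Free Boundary Problem}

Let $\Omega\subset\R^N$ be a bounded smooth domain with outer normal $\mathbf n$, and put $D=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. Consider the problem
\begin{equation}\label{pde}
\begin{aligned}
&u_t=\dv(a\nabla v+bv)-cv+f,\quad u\in\beta(v) &&\text{in } D,\\
&(a\nabla v+bv)\cdot\mathbf n=q &&\text{on }\Sigma,\\
&u(\cdot,0)=u_0 &&\text{in }\Omega .
\end{aligned}
\end{equation}
The coefficients depend on $(x,t)$, and $a$ is a scalar with $0<a_0\le a\le a_1$. The maximal monotone graph $\beta$ is
\[
\beta(r)=\beta_c(r)+\sum_{j=1}^m\nu_j\sign^+(r-v^j),\qquad 0<\bar b\le\beta_c'\le\bar B,
\]
where $\beta_c$ is Lipschitz, $v^1<\dots<v^m$, $\nu_j>0$, and $\sign^+$ is the Heaviside graph. In heat conduction, $u$ is the enthalpy, $v$ the temperature, $v^j$ a transition temperature and $\nu_j$ its latent heat.

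Abdulla and Cosgrove \cite{AC1,AC2}, following Abdulla and Poggi \cite{AP}, pose optimal control and inverse problems for this equation with bounded measurable coefficients. Such problems make sense only if the data determine the state. Their theorems assume that $a$ and $b$ are Lipschitz in $x$ and that $a$ has a time derivative.

Our aim is to find how much spatial regularity of $a$ is needed for uniqueness when none is assumed in time. In the class of data \eqref{data} below, for graphs with a nonzero transition temperature, the critical H\"older exponent is
\[
\alpha_N=\tfrac13\quad\text{if } N=1,\qquad \alpha_N=\tfrac12\quad\text{if } N\ge2 .
\]
Uniqueness holds at $\alpha_N$ and fails for every smaller exponent. In particular, it fails for bounded measurable coefficients in every dimension.

Uniqueness of weak solutions was first proved by duality \cite{Ol,Ka,LSU}, and this is also the method of \cite{AC1}. Other approaches use monotonicity in a negative Sobolev norm \cite{Da}, integrability of $u_t$ \cite{AL}, or entropy inequalities and doubling of variables \cite{Ot,Ca,BP,CK}. In the published results known to us, $a$ either does not depend on $t$ or has a derivative, in a suitable sense, in $x$ or in $t$. The exponent $1/2$ is familiar in a different role, for the dependence of the coefficients on the solution \cite{Ar}. For linear equations, measurable coefficients can destroy $L_p$ gradient estimates even when $N=1$ \cite{DL}, but energy solutions remain unique.

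Our uniqueness proofs also use duality. The difficulty is that the diffusion coefficient of the adjoint equation is degenerate and merely measurable. For $N=1$ we overcome it with the two-point maximum principle of Kruzhkov \cite{Kr}. In general we reduce the problem to a Fokker--Planck equation whose drift is square integrable against the solution. Porretta \cite{Po} used this condition for nonnegative solutions with nondegenerate diffusion. The main new step is Lemma~\ref{key}, a doubly exponential iteration which handles signed solutions and degenerate diffusion.

In the counterexamples, correlated oscillations of $a$ and $\nabla v$ produce a prescribed mean flux, as in one step of convex integration (see \cite{MSz}). For $N\ge2$ this flux crosses a fractal interface on which it vanishes pointwise, an effect that goes back to Whitney \cite{Wh}.

We do not treat matrix conductivities. For $N=1$ and bounded $b,f$, our results only place the critical exponent in $[0,1/3]$.

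\subsection{Notation of Function Spaces}

We use the spaces of \cite{LSU}. Thus $W_2^{1,0}(D)$ consists of the functions with $\psi,\nabla\psi\in L_2(D)$; in $W_2^{1,1}(D)$ also $\psi_t\in L_2(D)$; and in $W_2^{2,1}(D)$ also $\nabla^2\psi\in L_2(D)$. The norm of $L_2(D)$ is written $\|\cdot\|$, and $\iint$ denotes integration over $D$. For $0\le\alpha<1$, the space $C_x^\alpha(D)$ consists of the measurable functions with finite norm
\[
\|a\|_{C_x^\alpha}=\sup_D|a|+\sup_{t}\sup_{x\ne y}\frac{|a(x,t)-a(y,t)|}{|x-y|^\alpha}.
\]
For $\alpha=0$ this imposes no continuity.

\subsection{Weak Solution of the Multiphase Free Boundary Problem}

We always assume that $u_0\in L_2(\Omega)$, $q\in L_2(\Sigma)$, $c\in L_\infty(D)$, and
\begin{equation}\label{data}
|b|,\,f\in L_\infty(D)\ \text{ if } N\ge2,\qquad b^2,\,f\in L_\infty(0,T;L_1(\Omega))\ \text{ if } N=1 .
\end{equation}
The inverse $\beta^{-1}$ is a nondecreasing function with Lipschitz constant at most $1/\bar b$.

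\begin{definition}
A weakly continuous map $u:[0,T]\to L_2(\Omega)$ is a \emph{weak solution} of \eqref{pde} if $v=\beta^{-1}(u)\in W_2^{1,0}(D)$ and, for all $s\in[0,T]$ and $\psi\in W_2^{1,1}(D)$,
\begin{multline}\label{weak}
\int_\Omega u\psi\big|_{t=s}\,dx+\int_0^s\!\!\int_\Omega\big[-u\psi_t+(a\nabla v+bv)\cdot\nabla\psi+(cv-f)\psi\big]dx\,dt\\
=\int_\Omega u_0\psi(x,0)\,dx+\int_0^s\!\!\int_{\partial\Omega}q\psi .
\end{multline}
\end{definition}

As in \cite{AC2}, the identity is required for one selection $u$ of $\beta(v)$, whereas \cite{AC1} requires it for all selections. The distinction matters: one of the two solutions in Theorem~\ref{nonunique} stays at a transition temperature on a set of positive measure.

\subsection{Discrete Optimal Control Problem}\label{control}

We recall the problem of \cite{AC1}. Let $\Omega=(0,\ell)$, let $b,f$ be bounded, and let $q(0,t)=-g(t)$, $q(\ell,t)=p(t)$ with $p\in L_2(0,T)$. Let $u_0=\beta(\Phi)$, where $\Phi\in L_2(0,\ell)$ takes the values $v^j$ only on a null set. Given $\omega\in L_2(0,\ell)$, one minimizes
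\[
\mathscr J(g)=\|v(\cdot,T;g)-\omega\|^2_{L_2(0,\ell)}\quad\text{over}\quad\mathscr G_R=\{g:\|g\|_{W_2^1(0,T)}\le R\}.
\]

Fix grids $t_k=k\tau$, $x_i=ih$ with $\tau=T/n$, $h=\ell/I$, where $I\to\infty$ as $n\to\infty$. Subscripts $i$ and $k$ on the data denote averages over $(x_i,x_{i+1})$ and $(t_{k-1},t_k)$. Subscripts $x$ and $\bar t$ denote forward and backward difference quotients. The set $\mathscr G_R^n$ consists of the vectors $[g]_n=(g_0,\dots,g_n)$ with $\sum_{k=1}^n\tau(g_k^2+g_{k\bar t}^2)\le R^2$, and $g^n$ is the piecewise linear interpolant of $[g]_n$. Let $\beta_n$ be the mollification of $\beta$ with radius $1/n$.

The discrete state satisfies $v_i(0)=\Phi_i$ for $i<I$ and, for $1\le k\le n$ and all $\eta\in\R^{I+1}$,
\begin{multline}\label{scheme}
\sum_{i=0}^{I-1}h\Big[\big(\beta_n(v_i(k))\big)_{\bar t}\,\eta_i+\big(a_{ik}v_{ix}(k)+b_{ik}v_i(k)\big)\eta_{ix}\\
+\big(c_{ik}v_i(k)-f_{ik}\big)\eta_i\Big]=p_k\eta_I-g^n_k\eta_0 .
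\end{multline}
The discrete cost is $\mathscr I_n([g]_n)=\sum_{i=0}^{I-1}h(v_i(n)-\omega_i)^2$; in \cite{AC1} this sum is shifted by one index. Its infimum over $\mathscr G_R^n$ is denoted by $\mathscr I_{n*}$.

\section{Main Results}

\begin{theorem}\label{unique}
Let $a\in C_x^{1/2}(D)$, or let $N=1$ and $a\in C_x^{1/3}(D)$. If $u,\tilde u$ are weak solutions with data $(u_0,f,q)$ and $(\tilde u_0,\tilde f,\tilde q)$, then for every $t\in[0,T]$
\[
\|(u-\tilde u)(t)\|_{L_1(\Omega)}\le e^{t\|c\|_\infty/\bar b}\Big(\|u_0-\tilde u_0\|_{L_1(\Omega)}+\|f-\tilde f\|_{L_1(D)}+\|q-\tilde q\|_{L_1(\Sigma)}\Big).
\]
In particular, \eqref{pde} has at most one weak solution.
\end{theorem}

\begin{theorem}\label{nonunique}
Suppose that $v^j\ne0$ for some $j$. Let $0<\alpha<1/2$ if $N\ge2$, and $0\le\alpha<1/3$ if $N=1$. There exist $a$ with $\|a-1\|_{C_x^\alpha}$ arbitrarily small, $b,f$ satisfying \eqref{data}, and $\Phi\in C^\infty(\overline\Omega)$ equal to a transition temperature only on a null set, with the following property. Problem \eqref{pde} with $c=0$, $q=0$, $u_0=\beta(\Phi)$ has two bounded weak solutions whose temperatures differ at $t=T$. Moreover:
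\begin{enumerate}
\item[(a)] if $N\ge2$, then $a,b$ are H\"older continuous and both temperatures are Lipschitz in $\overline D$;
\item[(b)] if $N=1$ and $\alpha=0$, then $b,f$ are bounded and both temperatures are Lipschitz in $\overline D$.
\end{enumerate}
\end{theorem}

The hypothesis on $\beta$ is automatic when $m\ge2$. In cases (a) and (b), both temperatures lie in the space $W_2^{1,1}(D)\cap L_\infty(D)$ used in \cite{AC1,AC2}.

\begin{theorem}\label{conv}
Consider the problem of Section~\ref{control}.
\begin{enumerate}
\item[(a)] Let $a\in C_x^{1/3}(D)$. Then every $g\in\mathscr G_R$ determines exactly one weak solution, $\mathscr J$ attains its minimum $\mathscr J_*$ on $\mathscr G_R$, and $\mathscr I_{n*}\to\mathscr J_*$. If $[g]_n\in\mathscr G_R^n$ and $\mathscr I_n([g]_n)-\mathscr I_{n*}\to0$, then a subsequence of $g^n$ converges weakly in $W_2^1(0,T)$ to an optimal control.
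\item[(b)] Suppose that $v^j\neq0$ for some $j$. There are bounded measurable coefficients, data and $R>0$ such that a weak solution with $g=0$ satisfies $v(\cdot,T)=\omega$, and yet $\limsup\mathscr I_{n*}>0$.
\end{enumerate}
\end{theorem}

\section{Preliminary Results}

Let $z$ and $B$ be a measurable function and vector field on $D$ with $0\le z\le z_1$ and $|B|\le K$. For $0<\ep\le1$ put
\begin{gather*}
\PP\psi=-\psi_t-z\Delta\psi+zB\cdot\nabla\psi,\qquad \PP_\ep=\PP-\ep\Delta,\\
\WW=\{\psi\in W_2^{2,1}(D):\partial_{\mathbf n}\psi=0\text{ on }\Sigma\}.
\end{gather*}
For $\psi\in\WW$, elliptic regularity gives $\|\nabla^2\psi\|\le C\|\Delta\psi\|$. Together with the identity $\int|\nabla\psi|^4=-\int\psi\dv(|\nabla\psi|^2\nabla\psi)$, this yields the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
\big\||\nabla\psi|^2\big\|\le C\|\psi\|_\infty\|\Delta\psi\|,\qquad\psi\in\WW\cap L_\infty(D).
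\end{equation}

\begin{lemma}\label{linear}
Let $0\le c_*\in L_\infty(D)$, $F\in L_2(D)$ and $\zeta\in W_2^1(\Omega)$. The problem $(\PP_\ep+c_*)\psi=F$, $\psi(T)=\zeta$ has a unique solution in $\WW$, and $\psi\ge0$ if $F,\zeta\ge0$. Every $\psi\in\WW$ satisfies
\begin{equation}\label{energy}
\ep\|\Delta\psi\|^2\le C\Big(\int_\Omega|\nabla\psi(T)|^2+\iint\frac{|\PP_\ep\psi|^2}{z+\ep}\Big),
\end{equation}
where $C$ depends only on $z_1,K,T$.
\end{lemma}

\begin{proof}
For $\psi\in\WW$, Cauchy's inequality gives
\begin{align*}
-\frac12\frac d{dt}\int|\nabla\psi|^2&=\int\psi_t\Delta\psi\\
&\le-\frac12\int(z+\ep)|\Delta\psi|^2+z_1K^2\int|\nabla\psi|^2+\int\frac{|\PP_\ep\psi|^2}{z+\ep},
\end{align*}
and \eqref{energy} follows from Gronwall's lemma. A solution also satisfies
\[
-\frac12\frac d{dt}\int\psi^2\le\frac\ep4\int|\Delta\psi|^2+C_\ep\int(\psi^2+|\nabla\psi|^2+F^2).
\]
Adding the two inequalities, we bound $\psi$ in $W_2^{2,1}(D)$ by $C_\ep(\|F\|+\|\zeta\|_{W_2^1})$, where $C_\ep$ involves the coefficients only through their bounds. This proves uniqueness.

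Now approximate $z,B,c_*,F,\zeta$ by smooth functions, keeping their bounds and signs. The approximate problems are solvable and obey the maximum principle. By the bound just proved, their solutions converge weakly in $W_2^{2,1}(D)$ to a solution.
\end{proof}

Given $\zeta\in C_c^\infty(\Omega)$ with $|\zeta|\le1$, we denote by $\psi^\ep$ the solution of $\PP_\ep\psi^\ep=0$, $\psi^\ep(T)=\zeta$. Lemma~\ref{linear} shows that
\begin{equation}\label{psi}
|\psi^\ep|\le1,\qquad\|\PP\psi^\ep\|=\ep\|\Delta\psi^\ep\|=O(\sqrt\ep).
\end{equation}

\begin{lemma}\label{oneD}
Let $\Omega=(0,\ell)$ and $K\ge\max(1,\|\zeta'\|_\infty)$. Then
\[
|\psi_x^\ep|\le4K,\qquad\iint|\psi^\ep_x|\le T\|\zeta'\|_{L_1}.
\]
\end{lemma}

\begin{proof}
Both bounds survive weak limits, so we may assume that $z,B$ and $\psi=\psi^\ep$ are smooth. The function $y=\psi_x$ vanishes at $x=0,\ell$ and solves $-y_t=((z+\ep)y_x-zBy)_x$. Hence $\|y(t)\|_{L_1}\le\|\zeta'\|_{L_1}$, which gives the second bound.

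Let $\varpi(r)=4(1-e^{-Kr})$, so that $\varpi''=-K\varpi'$ and $\varpi(r)\ge\min(2,Kr)$. Suppose that, for some $\eta>0$,
\[
\psi(x_2,t)-\psi(x_1,t)-\varpi(x_2-x_1)-\eta(T-t),\qquad 0\le x_1\le x_2\le\ell,
\]
has a positive maximum. At the maximum point $t<T$ and $x_1<x_2$. The boundary condition and $\varpi'>0$ exclude $x_1=0$ and $x_2=\ell$. Therefore
\[
\psi_x(x_1)=\psi_x(x_2)=\varpi',\qquad\psi_{xx}(x_2)\le-K\varpi',\qquad\psi_{xx}(x_1)\ge K\varpi' .
\]
The equation gives $\psi_t(x_2)\ge0\ge\psi_t(x_1)$. So the function above has a positive time derivative, a contradiction. The same argument applies to $-\psi$, and thus $|\psi_x|\le\varpi'(0)=4K$.
\end{proof}

\begin{lemma}\label{field}
Let $N=1$, $\sigma=0$, or $N\ge2$, $0<\sigma<1$. There are disjoint nonempty open sets $O_+,O_-\Subset\Omega$ with $|\partial O_+|=0$ and a bounded vector field $J$ on $\R^N$ with the following properties. Put $O=O_+\cup O_-$ and $d(x)=\operatorname{dist}(x,\R^N\setminus O)$. The distribution $\dv J$ is a bounded function, $J$ and $\dv J$ vanish outside $O$, and
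\[
1\le\mp\dv J\le C\ \text{ in } O_\pm,\qquad|\nabla^lJ|\le C_l\,d^{\sigma-l}\ \text{ in } O\quad(l\ge0).
\]
\end{lemma}

\begin{proof}
By scaling and translation it suffices to find bounded sets in $\R^N$. For $N=1$ take $O_+=(0,1)$, $O_-=(-1,0)$ and $J=(1-|x|)^+$.

A bounded domain $O'$ is a John domain if there are $x_0\in O'$ and $C$ such that every $y\in\overline{O'}$ is the initial point of a path $\gamma:[0,1]\to\overline{O'}$ with
\begin{equation}\label{john}
\gamma(1)=x_0,\qquad|\gamma'|\le C,\qquad\operatorname{dist}(\gamma(s),\partial O')\ge s/C .
\end{equation}
Quasiconformal homeomorphisms of $\R^2$ preserve null sets and John domains \cite{MS}, and they can map the unit circle onto curves of Hausdorff dimension arbitrarily close to $2$ \cite{GV}. For $N=2$, choose such a map with dimension greater than $1+\sigma$, and let $O_+,O_-$ be the images of $\{|x|<1\}$ and $\{1<|x|<2\}$. By Frostman's lemma, $\partial O_+\cap\partial O_-$ carries a probability measure $\mu$ such that
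\begin{equation}\label{frost}
\mu(\{y:|y-x|\le r\})\le Cr^{N-1+\sigma}\quad\text{for all } x,r.
\end{equation}
For $N\ge3$ take products with $(0,1)^{N-2}$ and Lebesgue measure. This preserves \eqref{john} and \eqref{frost}.

We now transport mass along John paths, as in \cite{ADM}. Let $\rho$ be a smooth probability density which is positive exactly on the open unit ball. For $y\in O$ put $\rho_y(x)=r^{-N}\rho((x-y)/r)$ with $r=d(y)/2$, and for $y\in\partial O$ put $\rho_y=\delta_y$. The paths satisfying \eqref{john} in $O_\pm$ form a compact set, so we can select one path $\gamma$ for each $y\in\overline{O_\pm}$ in a Borel way. With $r(s)=d(\gamma(s))/2$, define
\[
J_y^\pm(x)=\int_0^1\Big(\gamma'(s)+\frac{r'(s)}{r(s)}\big(x-\gamma(s)\big)\Big)\rho_{\gamma(s)}(x)\,ds .
\]
The divergence of the integrand is $-\partial_s\rho_{\gamma(s)}$. Hence $\|J_y^\pm\|_{L_1}\le C$ and $\dv J^\pm_y=\rho_y-\rho_{x_0}$.

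If the integrand is nonzero at $x$, then $x\in O_\pm$ and $r(s)<d(x)<3r(s)$. By \eqref{john}, this forces $s\le Cd(x)$ and $|x-y|\le Cd(x)$. Consequently
\[
|\nabla^lJ_y^\pm(x)|\le C_l\,d(x)^{1-N-l}\,\mathbf 1_{\{|x-y|\le Cd(x)\}} .
\]
Put $J^\pm=\int J^\pm_y\,d\mu(y)-|O_\pm|^{-1}\int_{O_\pm}J_y^\pm\,dy$. Then \eqref{frost} gives $|\nabla^lJ^\pm|\le C_ld^{\sigma-l}$, and
\[
\dv J^\pm=\mu-\bar\rho_\pm,\qquad\bar\rho_\pm(x)=|O_\pm|^{-1}\int_{O_\pm}\rho_y(x)\,dy .
\]
We have $\rho_y(x)\le Cd(x)^{-N}\mathbf 1_{\{|x-y|<d(x)\}}$, and $\rho_y(x)\ge d(x)^{-N}/C$ when $|x-y|\le d(x)/8$. Thus $\bar\rho_\pm$ lies between two positive constants in $O_\pm$ and vanishes elsewhere. The measure $\mu$ cancels in $J^+-J^-$, and a large multiple of this field is the required $J$.
\end{proof}

\begin{lemma}\label{discrete}
If $h\|b\|_\infty\le a_0$ and $2\tau\|c\|_\infty\le\bar b$, the discrete state exists and is unique. The states $v,\bar v$ of two discrete controls satisfy
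\[
\sum_{i<I}h|v_i(n)-\bar v_i(n)|\le C\|g^n-\bar g^n\|_{L_1(0,T)},
\]
with $C$ independent of $n$ and of the controls.
\end{lemma}

\begin{proof}
Fix $k$ and put $u_i=\beta_n(v_i)$, $q_i=a_{ik}v_{ix}+b_{ik}v_i$, $q_{-1}=g^n_k$. Then \eqref{scheme} consists of the equation $q_{I-1}=p_k$, which determines $v_I$, and the equations
\[
hu_i-\tau(q_i-q_{i-1})+\tau hc_{ik}v_i=hu_i(k-1)+\tau hf_{ik},\qquad0\le i<I .
\]
Move $q_{-1}$ and $q_{I-1}$ to the right side and call the left side $\mathcal T(u)$. Each remaining $q_i$ is linear, nondecreasing in $v_{i+1}$ and nonincreasing in $v_i$. Multiplying by $\sign(u_i-\bar u_i)$ and summing by parts, we get
\[
|\mathcal T(u)-\mathcal T(\bar u)|_{\ell_1}\ge h\big(1-\tau\|c\|_\infty/\bar b\big)|u-\bar u|_{\ell_1}.
\]
So $\mathcal T$ is continuous, injective and proper. By invariance of domain it is a bijection of $\R^I$. Iterating the inequality in $k$ gives the estimate.
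\end{proof}

\section{Proof of Main Results}

\subsection{Duality and uniqueness in one dimension}

In the setting of Theorem~\ref{unique}, put $U=u-\tilde u$, $V=v-\tilde v$ and
\[
\mathscr D=\|u_0-\tilde u_0\|_{L_1(\Omega)}+\|f-\tilde f-cV\|_{L_1(D)}+\|q-\tilde q\|_{L_1(\Sigma)} .
\]
We have $UV\ge0$ and $\bar b|V|\le|U|$. By \eqref{data}, $|b|^2V\in L_1(D)$; for $N=1$ this uses $V\in L_2(0,T;L_\infty(\Omega))$. It suffices to prove
\begin{equation}\label{goal}
\int_\Omega U(T)\zeta\,dx\le\mathscr D\qquad\text{for all }\zeta\in C_c^\infty(\Omega),\ |\zeta|\le1 .
\end{equation}
Indeed, $T$ may be replaced by any $t\le T$, and Gronwall's lemma then removes the term $cV$.

By a \emph{splitting} we mean a representation
\[
a\nabla V+bV=\nabla w+wB+G,\qquad w=zU\in W_2^{1,0}(D),
\]
with $0\le z\le z_1:=a_1/\bar b$ and $|B|\le K$. Let $\PP$ be the operator built from $z$ and $B$. Subtracting the identities \eqref{weak} and integrating $\nabla w\cdot\nabla\psi$ by parts, we obtain
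\begin{equation}\label{dual}
\Big|\int_\Omega U(T)\psi(T)+\iint\big(U\PP\psi+G\cdot\nabla\psi\big)\Big|\le\mathscr D\|\psi\|_\infty,\qquad\psi\in\WW\cap L_\infty(D).
\end{equation}
By \eqref{psi}, it follows that
\begin{equation}\label{dual2}
\int_\Omega U(T)\zeta\le\mathscr D+\limsup_{\ep\to0}\iint|G||\nabla\psi^\ep| .
\end{equation}

For $a\in C_x^\alpha(D)$, extend $a(\cdot,t)$ to $\R^N$ with the same bounds and H\"older constant. Its mollification $a^\delta$ in $x$ with radius $\delta$ satisfies
\begin{equation}\label{moll}
a_0\le a^\delta\le a_1,\qquad|a-a^\delta|\le C\delta^\alpha,\qquad|\nabla a^\delta|\le C\delta^{\alpha-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{unique} for $N=1$, $\alpha=1/3$]
Let $b^\delta=b\,\mathbf 1_{\{|b|\le\delta^{-2/3}\}}$, and use the splitting
\[
w=a^\delta V,\qquad B=\frac{b^\delta-a^\delta_x}{a^\delta},\qquad G=(a-a^\delta)V_x+(b-b^\delta)V,
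\]
with $K=C\delta^{-2/3}$. Lemma~\ref{oneD} applies for small $\delta$. Fix $\eta>0$. In the term $(a-a^\delta)V_x$ we use the integral bound for $\psi_x^\ep$ where $|V_x|\le\eta\delta^{-1/3}$. Everywhere else we use the pointwise bound. This gives
\[
\iint|G||\psi_x^\ep|\le C\eta+\frac C\eta\iint_{\{|V_x|>\eta\delta^{-1/3}\}}V_x^2+C\iint_{\{|b|>\delta^{-2/3}\}}b^2|V|,
\]
with $C$ independent of $\ep,\delta,\eta$. Letting $\delta\to0$ and then $\eta\to0$ in \eqref{dual2}, we obtain \eqref{goal}.
\end{proof}

\subsection{A weighted gradient estimate and uniqueness in any dimension}

Fix a splitting for which
\[
\mathscr E=\iint\frac{|G|^2}{|w|}<\infty ,
\]
with the convention $0/0=0$. We shall bound $\iint|w||\nabla\psi^\ep|^2$ by a quantity that does not involve $K$.

A \emph{pair} $(\varphi,k)$ consists of $\varphi\in\WW$ with $1\le\varphi\le2$ and $k\in L_2(D)$ with $k\ge0$. We associate with it the numbers
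\[
M=\iint|w|k,\qquad E=\|\PP\varphi-zk\|,\qquad H=\|k\|+\|\Delta\varphi\| .
\]
Thus $E$ measures the failure of $\varphi$ to be a supersolution with source $zk$.

A pair is \emph{regular} if $\varphi\in C^2(\overline D)$ and $k$ is bounded. Every pair can be replaced by a regular one with an arbitrarily small change of $M,E,H$. To do so, truncate $k$, apply the Neumann heat semigroup to $\varphi$ in $x$, and mollify in $t$ after even reflection.

\begin{lemma}\label{step}
There is a constant $L\ge1+\|w\|$, depending on $U$ and the splitting, with the following property. Let $(\varphi,k)$ be a regular pair, $0<\ep\le1$ and $Q=E+\sqrt\ep H$. Then there is a pair whose numbers $M',E',H'$ satisfy
\[
E'\le LQ,\qquad H'\le LQ/\ep,\qquad M\le\sqrt{8\mathscr EM'}+2\mathscr D+LQ .
\]
\end{lemma}

\begin{proof}
Constants $C$ in this proof do not depend on the pair or on $\ep$. The function $e=\PP_\ep\varphi-zk$ is bounded, and $\|e\|\le E+\ep H\le Q$. Write $e=e^+-e^-$ and put $c_*=e^-/\varphi$, so that
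\[
(\PP_\ep+c_*)\varphi=zk+e^+ .
\]
Let $\psi_\pm\in\WW$ solve
\[
(\PP_\ep+c_*)\psi_\pm=zk\,\mathbf 1_{\{\pm U>0\}},\qquad\psi_\pm(T)=0 .
\]
Lemma~\ref{linear}, applied to $\psi_\pm$ and to $\varphi-\psi_+-\psi_-$, gives $\psi_\pm\ge0$ and $\psi_++\psi_-\le\varphi\le2$. In particular, $0\le c_*\psi_\pm\le e^-$. Now \eqref{energy} yields $\sqrt\ep\|\Delta\psi_\pm\|\le C(H+Q/\sqrt\ep)$, that is,
\begin{equation}\label{lap}
\ep\|\Delta\psi_\pm\|\le CQ .
\end{equation}
Hence
\[
\PP\psi_\pm=zk\,\mathbf 1_{\{\pm U>0\}}+r_\pm,\qquad r_\pm=\ep\Delta\psi_\pm-c_*\psi_\pm,\qquad\|r_\pm\|\le CQ .
\]
Insert $\psi=\psi_+-\psi_-$ in \eqref{dual}. Since $z|U|=|w|$, we get
\begin{equation}\label{Mbound}
M\le\iint|G|\big(|\nabla\psi_+|+|\nabla\psi_-|\big)+2\mathscr D+CQ .
\end{equation}

On $[0,2]$ the function $F(s)=s/2-s^2/8$ satisfies $0\le F\le\frac12$, $0\le F'\le\frac12$ and $F''=-\frac14$. Define
\[
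\varphi'=1+F(\psi_+)+F(\psi_-),\qquad k'=\sum_\pm\Big(F'(\psi_\pm)k\,\mathbf 1_{\{\pm U>0\}}+\tfrac14|\nabla\psi_\pm|^2\Big).
\]
By \eqref{GN} and \eqref{lap}, this is a pair, and $H'\le H+CQ/\ep\le CQ/\ep$. The chain rule gives $\PP\varphi'-zk'=\sum_\pm F'(\psi_\pm)r_\pm$, so $E'\le CQ$. Finally,
\[
\iint|w|\big(|\nabla\psi_+|+|\nabla\psi_-|\big)^2\le8M' .
\]
By the Cauchy--Schwarz inequality, the integral in \eqref{Mbound} is at most $\sqrt{8\mathscr EM'}$.
\end{proof}

If $M$ is large and $Q$ is a small fraction of $M$, this step roughly replaces $M$ by $M^2$ and $H$ by $H^2/M$. Since $M\le\|w\|H$ for every pair, it cannot be repeated forever. The next lemma makes this precise.

\begin{lemma}\label{key}
Let $M_*=64\mathscr E+8\mathscr D+1$. There is $E_0>0$ such that every pair with $E<E_0$ satisfies $M\le M_*$.
\end{lemma}

\begin{proof}
For $j\ge0$ put
\[
M_j=2^{2^j-1}M_*,\qquad E_j=\frac1{8L}\min_{i\ge j}(2L)^{j-i}M_i>0 .
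\]
Then
\[
M_{j+1}=2M_j^2/M_*,\qquad E_{j+1}\ge2LE_j,\qquad E_j\le M_j/(8L),
\]
and the last relation is an equality for all large $j$.

Suppose that some pair has $E<E_0$ and $M>M_0=M_*$. Choose $H_0>H$ and define $H_{j+1}=2LH_j^2/E_j$. We claim that for every $j$ there is a pair with
\begin{equation}\label{ind}
M>M_j,\qquad E<E_j,\qquad H<H_j .
\end{equation}
Assume this for some $j$. The inequalities are strict, so we may take the pair regular. From $M\le\|w\|H\le LH$ we obtain
\begin{equation}\label{EH}
E_j\le H_j .
\end{equation}
We can therefore apply Lemma~\ref{step} with $\sqrt\ep=E_j/H_j$. Then $Q<2E_j$, so $E'<E_{j+1}$ and $H'<H_{j+1}$. Moreover $2\mathscr D+LQ\le M_j/2$, and hence $8\mathscr EM'>M_j^2/4$. As $64\mathscr E\le M_*$, this gives $M'>M_{j+1}$. Thus \eqref{ind} and \eqref{EH} hold for all $j$.

On the other hand,
\[
\frac{\log H_{j+1}}{2^{j+1}}-\frac{\log H_j}{2^j}=\frac{\log(2L/E_j)}{2^{j+1}}\longrightarrow-\frac{\log2}2 .
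\]
Hence $2^{-j}\log H_j\to-\infty$, and $H_j\to0$. This contradicts \eqref{EH}, because $E_j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{unique} for $\alpha=1/2$]
We mollify $a$ at a scale determined by $V$:
\[
w(x,t)=\int_0^{V(x,t)}a^{|s|}(x,t)\,ds .
\]
Then $w$ has the sign of $V$ and $a_0|V|\le|w|\le a_1|V|$, so $w=zU$ with $0\le z\le z_1$. By \eqref{moll} and the chain rule, $w\in W_2^{1,0}(D)$ and
\[
\nabla w=a^{|V|}\nabla V+\int_0^V\nabla a^{|s|}\,ds .
\]
Hence $Y=a\nabla V+bV-\nabla w$ satisfies
\[
|Y|\le C|V|^{1/2}(1+|\nabla V|)+|b||V|,
\]
and therefore $|Y|^2/|w|\in L_1(D)$.

Given $K$, put $B=Y/w$ where $0<|Y|\le K|w|$, and $B=0$ elsewhere. Put $G=Y\mathbf 1_{\{|Y|>K|w|\}}$. This is a splitting, and its number $\mathscr E=\mathscr E_K$ tends to $0$ as $K\to\infty$, by dominated convergence.

For fixed $K$, consider the pair $\varphi=2-(\psi^\ep)^2$, $k=2|\nabla\psi^\ep|^2$. We have $\PP\varphi-zk=-2\psi^\ep\PP\psi^\ep$, so $E=O(\sqrt\ep)$ by \eqref{psi}. For small $\ep$, Lemma~\ref{key} gives $\iint|w||\nabla\psi^\ep|^2\le M_*$. Then \eqref{dual2} implies
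\[
\int_\Omega U(T)\zeta\le\mathscr D+\sqrt{\mathscr E_K\,(64\mathscr E_K+8\mathscr D+1)} .
\]
Letting $K\to\infty$, we obtain \eqref{goal}.
\end{proof}

\subsection{Construction of two weak solutions}

\begin{proof}[Proof of Theorem~\ref{nonunique}]
We shift time to $[-T/2,T/2]$. Put $\theta=v^j\ne0$ and $\kappa=\alpha/(1-\alpha)$. If $N=1$, then $2\kappa<1$ and we take $\sigma=0$. If $N\ge2$, then $\kappa<1$ and we take $\sigma\in(\kappa,1)$. Let $O_\pm,d,J$ be given by Lemma~\ref{field}.

For $t>0$ the two temperatures will be $\theta e^S$ and $\theta$. The drift will be $b=-a\nabla S$, so that the first temperature carries no flux. In Steps 1--3 we work with $0<t\le T/2$. We choose constants $\epsilon$, $\Lambda$, $\Gamma$ in this order. Each generic constant may depend on those already fixed.

\smallskip
\emph{Step 1: definition of $S$ and $a$.}
By \cite[Chapter VI]{St}, there is $\varrho\in C^\infty(O)$ comparable to $d$ with $|\nabla^l\varrho|\le C_ld^{1-l}$. Multiply a Whitney partition of unity on $O$ by a dyadic partition in $t$, and normalize so that the squares sum to one. List each function $N$ times, once with each coordinate vector. We obtain functions $\chi_i\in C_c^\infty(O\times(0,\infty))$, unit vectors $e_i$, and bounded families of dyadic numbers $d_i,t_i$ such that, on $O\times(0,T/2]$,
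\[
\sum_i\chi_i^2\,e_i\otimes e_i=\mathrm{Id},\qquad|\nabla^l\partial_t^r\chi_i|\le C_{l,r}\,d_i^{-l}t_i^{-r}.
\]
On the support of $\chi_i$, the quantities $d$ and $t$ are comparable to $d_i$ and $t_i$. Each support meets at most $N_0$ others.

Put $\lambda_i=\Lambda(t_id_i)^{-1-\kappa}$, so that $\lambda_i\ge1/d_i$ for large $\Lambda$. Choose successively powers of two $\xi_i$ with
\[
\Gamma\lambda_i^2d_i^{1+\sigma}\le\xi_i<2^{N_0+1}\Gamma\lambda_i^2d_i^{1+\sigma},
\]
in such a way that different indices with intersecting supports receive different values. This is possible because each range contains $N_0+1$ powers of two. Let $\vartheta_i=\lambda_ie_i\cdot x+\xi_it$. In $O_\pm$ define
\begin{gather*}
\bar S=\pm\epsilon t^4\varrho^{1+\sigma},\qquad P=4t^3J+\nabla\bar S,\\
S=\bar S+\epsilon^2t^4\sum_id_i^{1+\sigma}\chi_i\sin\vartheta_i,\qquad
a=1-\sum_i\frac{2\,P\cdot e_i}{\epsilon^2t^4d_i^{1+\sigma}\lambda_i}\,\chi_i\cos\vartheta_i .
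\end{gather*}
Outside $O$ put $S=0$ and $a=1$. Let $b=-a\nabla S$. We fix $\epsilon$ so small, independently of $\Lambda$ and $\Gamma$, that
\begin{equation}\label{Ssign}
0<\pm S\le t^4/(4\bar B)\quad\text{in } O_\pm .
\end{equation}

We have $|\nabla^l\partial_t^rP|\le Ct^{3-r}d^{\sigma-l}$. So the $i$th term of $a$ is bounded by $C(t_id_i\lambda_i)^{-1}=C\Lambda^{-1}(t_id_i)^\kappa$, and its spatial gradient by $C\lambda_i$ times this number. Since $\kappa=\alpha(1+\kappa)$, its $C_x^\alpha$ norm is at most $C\Lambda^{\alpha-1}$. The supports have bounded overlap, and hence
\[
\|a-1\|_{C_x^\alpha}\le C\Lambda^{\alpha-1}.
\]
Fix $\Lambda$ so that this is as small as required, and at most $1/2$.

\smallskip
\emph{Step 2: the accumulated flux.}
Expand $a\nabla S$ by the product formulas for sines and cosines. The terms in which the time frequencies cancel are $\nabla\bar S$ and the means of the terms containing $\cos^2\vartheta_i$. Their sum is
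\[
\nabla\bar S-\sum_i(P\cdot e_i)\chi_i^2e_i=-4t^3J .
\]
Thus $b-4t^3J$ is a sum of terms $A(x,t)e^{\mathrm i\xi t}$, with a bounded number of terms attached to each index $i$. Here $A$ is smooth, is supported in the support of $\chi_i$, and does not depend on $\Gamma$. Also $|\xi|\ge\xi_i/2$, because neighbouring frequencies are different powers of two.

The size of $A$ is at most $Ct_i^4d_i^{1+\sigma}\lambda_i$. A space derivative costs a factor $C\lambda_i$, and a time derivative a factor $C/t_i$. Integration by parts in time therefore gives
\[
\Big|\int_0^t\dv A(x,s)\,e^{\mathrm i\xi s}\,ds\Big|\le\frac{Ct_i^4d_i^{1+\sigma}\lambda_i^2}{\xi_i}\le\frac{Ct_i^4}\Gamma .
\]
For fixed $(x,t)$, only indices with $t_i\le Ct$ contribute, and boundedly many for each dyadic value of $t_i$. The sum of these bounds is thus at most $Ct^4/\Gamma$.

The series for $b$ is dominated by $Cd^{\sigma-\kappa}\in L_1(O)$, so its divergence can be taken term by term in the sense of distributions. Fix $\Gamma$ large. By Lemma~\ref{field}, the distribution $Z=\dv\int_0^tb\,ds$ is then a function which vanishes outside $O$ and satisfies
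\begin{equation}\label{Zsign}
t^4/2\le\mp Z\le Ct^4\quad\text{in } O_\pm .
\end{equation}

\smallskip
\emph{Step 3: regularity.}
In $O$, the definitions give
\[
|S|\le Ct^4d^{1+\sigma},\qquad|\nabla S|\le Ct^{3-\kappa}d^{\sigma-\kappa},\qquad|S_t|\le Ct^{2-2\kappa}d^{2(\sigma-\kappa)} .
\]
So $S$ is continuous, and $|\nabla S|^2+|S_t|\le Cd^{2(\sigma-\kappa)}$. The right side is integrable over $O$; for $N=1$ this is where $\alpha<1/3$ is used. Hence $S\in W_2^{1,0}$. In cases (a) and (b) the right side is bounded, and $S$ is Lipschitz.

In case (a), $|a-1|+|b|$ is bounded by a multiple of a positive power of $td$. The first derivatives of $a$ and $b$ in $(x,t)$ are bounded by a multiple of a negative power of $td$. Since $td$ is Lipschitz, $a$ and $b$ are H\"older continuous up to $t=0$.

\smallskip
\emph{Step 4: the solutions.}
Choose $\Phi_0\in C^\infty(\R^N)$ which is positive in $O_+$ and negative outside $\overline{O_+}$. For $t\le0$ put $S=-t\Phi_0$, $a=1$, $b=-\nabla S$ and $Z=0$.

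Multiply $S,b,Z$ by the same small positive constant, leaving $a$ unchanged. We may then assume that $|S|\le1$, that $|\theta Z|\le\nu_j$, and that $\theta$ is the only transition temperature in the range of $v=\theta e^S$. By \eqref{Ssign} and \eqref{Zsign},
\begin{equation}\label{SZ}
SZ\le0,\qquad|Z|\ge2\bar B|S|\qquad\text{for } t>0 .
\end{equation}

Let $u_*(x)$ be the upper endpoint of the interval $\beta(\theta)$ where $\theta\Phi_0>0$, and the lower endpoint elsewhere. Define
\[
u=u_*+\beta_c(v)-\beta_c(\theta),\qquad f=u_t,\qquad\tilde u=u+\theta Z,\qquad\Phi=v(\cdot,-T/2).
\]
The function $\Phi$ is smooth and equals $\theta$ only on the null set $\partial O_+$. Since $|f|\le C|S_t|$, Step 3 gives \eqref{data} and the regularity asserted in (a) and (b).

Wherever $S\ne0$, it has the sign of $\Phi_0$. Hence $u\in\beta(v)$. Moreover $a\nabla v+bv=0$ and $u_t=f$, so $u$ is a weak solution.

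For $t\le0$ we have $\tilde u=u$. For $t>0$, the difference $\beta_c(v)-\beta_c(\theta)$ has the sign of $\theta S$ and modulus at most $2\bar B|\theta S|$. By \eqref{SZ}, $\tilde u-u_*$ lies between $0$ and $\theta Z$. It therefore points from the endpoint $u_*$ into the interval $\beta(\theta)$, and its modulus is at most $\nu_j$. So $\tilde u\in\beta(\theta)$, and the temperature is $\tilde v\equiv\theta$. Finally,
\[
\tilde u_t=f+\theta\dv b=f+\dv(a\nabla\tilde v+b\tilde v)\qquad\text{for } t>0,
\]
and $b$ vanishes near $\partial\Omega$ at these times. Thus $\tilde u$ is a weak solution with the same data. By \eqref{Ssign}, $v\ne\tilde v$ in $O$ at the final time.
\end{proof}

\subsection{Convergence and nonconvergence of discrete control problems}

\begin{proof}[Proof of Theorem~\ref{conv}]
(a) We first show that
\begin{equation}\label{cont}
g^n\to g\text{ in } L_2(0,T)\quad\Longrightarrow\quad\mathscr I_n([g]_n)\to\mathscr J(g).
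\end{equation}
We use the compactness and energy arguments of \cite{AL,DET}. Let $u^n,v^n$ be the step functions equal to $\beta_n(v_i(k))$ and $v_i(k)$ on $(x_i,x_{i+1})\times(t_{k-1},t_k]$. Let $\hat v^n$ be the interpolant that is piecewise linear in $x$ and piecewise constant in $t$. Then $\|\hat v^n-v^n\|\le h\|\hat v^n_x\|$ and $|\beta_n^{-1}-\beta^{-1}|\le1/n$. The hypothesis on $\Phi$ gives $u^n(0)\to u_0$ in $L_2(0,\ell)$.

The convex function $\Psi_n(s)=\int_{\beta_n(0)}^s\beta_n^{-1}$ satisfies $\bar br^2/2\le\Psi_n(\beta_n(r))\le C(1+r^2)$. Taking $\eta=v(k)$ in \eqref{scheme} and summing, we get
\begin{multline}\label{denergy}
\int_0^\ell\Psi_n(u^n)\,dx\Big|_0^{t_k}+\int_0^{t_k}\!\!\int_0^\ell\big[(a\hat v^n_x+bv^n)\hat v^n_x+(cv^n-f)v^n\big]dx\,dt\\
\le\int_0^{t_k}\big[p\,\hat v^n(\ell,t)-g^n\hat v^n(0,t)\big]dt .
\end{multline}
The trace inequality and the discrete Gronwall lemma bound $u^n$ in $L_\infty(0,T;L_2)$ and $\hat v^n$ in $W_2^{1,0}(D)$. For smooth $\zeta(x)$, \eqref{scheme} then gives
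\[
\Big|\int_0^\ell\big(u^n(t)-u^n(s)\big)\zeta\,dx\Big|\le C_\zeta\big(\sqrt{|t-s|+\tau}+h\big).
\]
Along a subsequence, therefore, $u^n(t)\rightharpoonup u(t)$ in $L_2(0,\ell)$ for every $t$, where $u$ is weakly continuous. Hence $u^n\to u$ in $L_2(0,T;(W_2^1)^*)$, and
\[
\bar b\,\|\beta^{-1}(u^n)-\beta^{-1}(u)\|^2\le\iint(u^n-u)\big(\hat v^n-\beta^{-1}(u)\big)+o(1)\longrightarrow0 .
\]
Thus $\hat v^n\to v=\beta^{-1}(u)$ strongly in $L_2(D)$ and weakly in $W_2^{1,0}(D)$. Passing to the limit in \eqref{scheme} with smooth test functions, we see that $u$ is a weak solution. By Theorem~\ref{unique} it is the only one, so the whole sequence converges.

Let $\Psi$ be a primitive of $\beta^{-1}$. We have $u_t\in L_2(0,T;(W_2^1)^*)$. The chain rule for convex functionals \cite[Lemme 3.3]{Br}, applied in the Hilbert space $(W_2^1)^*$, gives
\[
\int_0^\ell\Psi(u)\,dx\Big|_0^T=\int_0^T\langle u_t,v\rangle\,dt .
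\]
So the limit satisfies the analogue of \eqref{denergy} on $[0,T]$ with equality. By weak lower semicontinuity of $\iint av_x^2$, it follows that $\limsup\int\Psi(u^n(T))\le\int\Psi(u(T))$. Since
\[
\Psi(s')-\Psi(s)-\Psi'(s)(s'-s)\ge\tfrac{\bar b}2\big(\Psi'(s')-\Psi'(s)\big)^2
\]
and $u^n(T)\rightharpoonup u(T)$, we conclude that $v^n(T)\to v(T)$ in $L_2(0,\ell)$. This proves \eqref{cont}.

Given $g\in\mathscr G_R$, extend it by $g(0)$ to $t<0$ and let $g_k$ be its average over $(t_{k-1},t_k)$. Jensen's inequality gives $[g]_n\in\mathscr G_R^n$, and $g^n\to g$ in $L_2(0,T)$. So the state exists, and $\limsup\mathscr I_{n*}\le\mathscr J(g)$.

Conversely, let $[g]_n\in\mathscr G_R^n$ satisfy $\mathscr I_n([g]_n)-\mathscr I_{n*}\to0$. The functions $g^n$ are bounded in $W_2^1(0,T)$ and differ by $O(\tau)$ in $L_2$ from the step functions with values $g_k$. Hence every subsequence has a further subsequence converging weakly in $W_2^1(0,T)$, and strongly in $L_2(0,T)$, to some $g_*\in\mathscr G_R$. Along it, $\mathscr I_{n*}\to\mathscr J(g_*)$ by \eqref{cont}. Therefore $g_*$ is optimal and $\mathscr I_{n*}\to\mathscr J_*$.

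\smallskip
(b) Take the coefficients and data of Theorem~\ref{nonunique}(b), with $p=0$. Let $\omega^{(1)}\ne\omega^{(2)}$ be the two final temperatures. Each is attained with $g=0$. By Lemma~\ref{discrete}, the discrete final temperatures for any two controls in $\mathscr G_R^n$ differ by at most $CR$ in $L_1(0,\ell)$. If $\mathscr I_{n*}\to0$ for both targets, then $\|\omega^{(1)}-\omega^{(2)}\|_{L_1}\le CR$. This is false for small $R$, so one of the two targets has the required property.
\end{proof}

\end{document}
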